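# Noisy Shared Randomness and the Price of Uncorrelation in Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum games in which a team of $n$ agents plays against an adversary. The agents cannot communicate during play. Each privately observes an independently corrupted copy of one hidden i.i.d. string. The string may be arbitrarily long, the alphabets are finite, and all agents observe it through the same channel. We ask how much the team loses relative to a perfectly correlated team.

For games with nonnegative payoffs and $m$ actions per agent, the worst-case ratio is known to be $m^{n-1}$ when there is no signal. We prove that for every fixed signal distribution it is $m^{(1-\eta)n+o(n)}$, uniformly in $m\ge2$, where $\eta$ is the strong data processing constant of the signal. The lower bound comes from a sharp threshold. If the adversary chooses a target among $m^{\rho n}$ random action profiles, with $\eta<\rho<1$, then no use of the signal beats uniform guessing by more than a factor $1+o(1)$.

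We also consider the congestion team games of Orzech and Rinard, with sufficiently strong interceptors, mincut $m_c\to\infty$ and $n=\lceil m_c^\gamma\rceil$ agents. Here the ratio of costs is $m_c^{1-\theta(\gamma)+o(1)}$ for an explicit single-letter function $\theta$.

## 1 Introduction

A team that faces an adversary needs to be both unpredictable and coordinated. Secret shared randomness provides both. The *price of uncorrelation* (PoU), introduced by Basilico et al. [BCDG17], measures the loss when the agents must randomize independently. For $n$ agents with $m$ actions each, its worst-case value is $m^{n-1}$. Orzech and Rinard [OR23] showed that it is far smaller when the agents route traffic through a network against interceptors. There it is $O(\min(m_c,n))$, where $m_c$ is the size of a minimum cut.

These results compare perfect shared randomness with none at all. Agents who cannot communicate securely may still have something in between, such as separate measurements of one physical process. We model this with a hidden i.i.d. string $Z$ that each agent sees through an independent copy of a noisy channel. The adversary knows the team's strategy but sees neither $Z$ nor the observations. A useless channel gives the uncorrelated case, and a noiseless channel gives the correlated case.

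We determine the leading exponent of the PoU for every such signal over finite alphabets. We do so for general games with large teams, and for congestion games with large mincut and strong interceptors.

**Illustrating example.** The hardest games without a signal say little about the noisy case.

*Example 1.* Let $Z$ consist of fair bits, and let each agent see each bit flipped with probability $0.1$. Suppose that every agent and the adversary pick a bit, and the team wins if all $n+1$ bits agree. Without a signal the PoU is $2^{n-1}$, the largest possible. With the signal it is only polynomial in $n$, since agents who output the majority of a long string all agree with inverse-polynomial probability [MO05]. One might therefore expect an unlimited noisy signal to remove the exponential gap. It does not. For this signal, the worst-case PoU over two-action games is $2^{0.36n+o(n)}$.

### 1.1 Our results

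Let $\eta\in[0,1]$ be the strong data processing constant from a hidden symbol to an observed symbol (Section 3.1). For fair bits flipped with probability $p$, it equals $(1-2p)^2$ [AG76]. If each symbol is erased with probability $p$, it equals $1-p$. In all statements the signal distribution is fixed and has finite alphabets.

**Theorem 1 (Informal version of Theorem 7).** *Over all games with nonnegative payoffs, $n$ agents and $m$ actions per agent, the worst-case PoU is $m^{(1-\eta)n+o(n)}$ as $n\to\infty$, uniformly in $m\ge2$.*

So the signal removes an $\eta$ fraction of the exponent, and no more, however long it is. The hard instances are *target games*. The adversary picks an action profile from a public list, and the team wins if it plays exactly that profile.

**Theorem 2 (Informal version of Theorem 6).** *Let the list consist of $m^{\rho n}$ random profiles, for a fixed $\rho\in(0,1)$. With high probability, the team's value is $m^{-(\rho/\eta)n+o(n)}$ if $\rho\le\eta$, and $(1+o(1))m^{-n}$ if $\rho>\eta$.*

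Above the threshold, the team can do essentially no better than to ignore the signal and guess.

Congestion games behave differently. Their threshold is set by the constant $\eta^*$ of the reverse channel, from an observed symbol to the hidden one.

**Theorem 3 (Informal version of Theorem 8 and Corollary 2).** *Consider the SUM or MAX cost with sufficiently strong interceptors, $n=\lceil m_c^\gamma\rceil$ agents and $m_c\to\infty$. The PoU is $m_c^{1-\theta(\gamma)+o(1)}$, with $\theta$ given by (2). For $\gamma\le1$, the signal improves the uncorrelated PoU by a polynomial factor if and only if $\gamma>1-\eta^*$.*

### 1.2 Our techniques

The main difficulty is the lower bound in Theorem 1. We would like to take a union bound over team strategies, but these are arbitrary functions of an arbitrarily long signal. We replace them with a small family of distributions (Theorem 5), using two ideas.

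*Low degree given one noisy copy.* Given $Z=z$, the agents act independently, with probabilities that may depend on $z$ in a complicated way. Suppose we hold one copy $Y$ of $z$ that is slightly less noisy than an agent's copy. We show that these probabilities are then approximated by polynomials in $z$ of logarithmic degree, with coefficients that depend on $Y$. The guarantee holds for every $z$. This matters because the team may rely on exponentially unlikely values of $Z$.

*Sampling the signal on a grid.* We sample a list of values of $Y$, and for each of them a product grid of values of $Z$. To estimate events of probability $e^{-L}$, about $e^{\eta L}$ values of $Y$ suffice. The grids are much larger, but low-degree functions on a grid have few parameters. A strategy can therefore be summarized in about $e^{\eta L}$ bits, which is too few to fit a longer random list of targets.

### 1.3 Organization

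Section 2 discusses related work. Section 3 gives the model and three general lemmas. Section 4 treats general games, and Section 5 treats congestion games. The appendices contain the full proofs.

## 2 Related Work

*Team-maxmin equilibria and the PoU.* Von Stengel and Koller [vSK97] introduced team-maxmin equilibria. Basilico et al. [BCDG17] proved the tight bound $m^{n-1}$, and Schulman and Vazirani [SV19] studied an additive analogue. Orzech and Rinard [OR23] defined the congestion games of Section 5. When the signal is useless, our formulas give the leading exponents of [BCDG17] and [OR23].

*Teams with partial correlation.* Anantharam and Borkar [AB07] studied a distributed player with imperfectly correlated observations in a zero-sum game. Gossner and Tomala [GT07] studied correlation that arises from imperfect monitoring in repeated play. Brice, Henzinger and Thejaswini [BHT26] let subsets of the team share exact random sources, and studied the structure and complexity of optimal strategies. We know of no earlier tight bound on the worst-case PoU under noisy randomness.

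*Agreement from noisy randomness.* Our signal model is that of non-interactive correlation distillation [MO05, MOR+06], where the parties try to output the same random value. Bogdanov and Mossel [BM11] treated long outputs for two parties. Lemma 1 is a many-party scheme of the same standard kind. It shows that agreement on one of $m$ actions costs only a polynomial factor, so agreement games cannot give our lower bound.

*Non-interactive simulation.* Kamath and Anantharam [KA16] used hypercontractivity to show that certain distributions cannot be simulated from a given source. Dimension reduction [GKR18, Wan26] bounds the signal length needed for a given additive error. We need a different kind of statement: multiplicative control of exponentially small probabilities, with the exact exponent of the description length.

*Tools.* Lemma 2 is a tail form of the link between hypercontractivity and strong data processing [AG76, Nai14, KA16]. We include a proof. Lemma 3 extrapolates a noise parameter by a conformal map, an idea used in population recovery [MS13] and in Barvinok's interpolation method [Bar16]. Polynomial approximators that depend on the noise also appear in smoothed learning [CKK+24]. The grid combines soft covering [Wyn75] with the copying of independent sources used in the inflation technique [WSF19]. Theorem 8 uses sequential coupling in the style of Marton [Mar86], and its central estimate is related to the small-set expansion results of [YAC21, Yu21].

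## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\Delta(A)$ for the set of distributions on $A$. Relative entropy is
$$D(\mu\|\nu)=\sum_x\nu(x)\,\psi\big(\mu(x)/\nu(x)\big),\qquad \psi(t)=t\ln t-t+1,$$
and is infinite unless $\mu\ll\nu$. A function on a product set has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates.

A *source* is a distribution $P$ on $\mathcal Z\times\mathcal X$. Both alphabets are finite and have at least two letters, and the marginals $P_Z,P_X$ have full support. Let $W_z=P(\cdot\mid Z=z)$ be the observation channel. For a channel $V$ from $\mathcal Z$ to a finite set, let $QV$ be its output law on input law $Q$, and put
$$\eta(V)=\sup_{Q\ne P_Z}\frac{D(QV\|P_ZV)}{D(Q\|P_Z)}\in[0,1].$$
We write $\eta=\eta(W)$. The constant $\eta^*$ is defined in the same way with $Z$ and $X$ exchanged.

The channel $V^{+\varepsilon}$ gives the output of $V$ together with a second symbol. With probability $\varepsilon$, independently of everything else, this symbol is the input. Otherwise it is a blank. The output divergence is $\varepsilon D(Q\|P_Z)+(1-\varepsilon)D(QV\|P_ZV)$, so
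$$\eta(V^{+\varepsilon})\le\eta(V)+\varepsilon.\tag{1}$$

The source is fixed throughout, and all constants may depend on it.

### 3.2 The model

**The strategies.** A *signal strategy* over an action set $A$ consists of a length $N$ and maps $f_1,\dots,f_n:\mathcal X^N\to\Delta(A)$. Nature draws $Z\sim P_Z^{\otimes N}$. Given $Z$, each agent $i$ independently receives $X^i\sim\bigotimes_jW_{Z_j}$ and plays an action drawn from $f_i(X^i)$. Let $q_i(b\mid z)$ be the probability that agent $i$ plays $b$ given $Z=z$. We identify the strategy with its outcome distribution
$$\sigma(a)=\mathbb E\prod_{i=1}^nq_i(a_i\mid Z),\qquad a\in A^n.$$
A *correlated strategy* is any element of $\Delta(A^n)$.

**General games.** Here $A=[m]$, the adversary has a finite strategy set $[M]$, and the team's payoff is $u:[m]^n\times[M]\to[0,\infty)$. The value of $\sigma$ is $\min_{\ell}\mathbb E_{a\sim\sigma}u(a,\ell)$. Let $v_{\rm cor}(u)$ and $v_P(u)$ be the suprema of this value over correlated strategies and signal strategies.

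**Definition 1.** When $v_{\rm cor}(u)>0$, the PoU of $u$ is $r_P(u)=v_{\rm cor}(u)/v_P(u)$. Let $r_P(n,m)$ be its supremum over all such games with $n$ agents and $m$ actions per agent.

**Congestion games [OR23].** Let $G$ be a directed acyclic $s$–$t$ multigraph with edge set $E$ and mincut size $m_c$. Each agent picks an $s$–$t$ path $a_i$, and each of $k$ interceptors picks an edge $e_j$. For $\alpha>0$, the two cost functions are
$$\mathrm{SUM}=\Big|\bigcup_ia_i\Big|+\alpha\sum_j1\Big\{e_j\in\bigcup_ia_i\Big\},\qquad \mathrm{MAX}=\max_i\Big(|a_i|+\alpha\sum_j1\{e_j\in a_i\}\Big).$$
Let $F(\sigma)$ be the expected cost of $\sigma$ when the interceptors best respond.

**Definition 2.** The PoU $r_P(G,n,k,\alpha)$ is the infimum of $F$ over signal strategies, divided by its minimum over correlated strategies.

### 3.3 General lemmas

The proofs are in Appendix A. The first lemma says that the whole team can agree on a random value, at a cost that depends only polynomially on its size.

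**Lemma 1.** *Let $\eta>0$ and $\kappa>1/\eta$. There is a constant $C$ such that for all $n\ge2$ and $K\ge1$, some signal strategy over $[K]$ satisfies $\sigma(b,\dots,b)\ge n^{-C}K^{-\kappa}$ for every $b\in[K]$.*

The second says that a channel contracts likelihood ratios, except with exponentially small probability.

**Lemma 2.** *For every channel $V$ and $\varepsilon>0$ there is $c>0$ such that the following holds for all $N$ and $L>0$. Let $\varphi:\mathcal Z^N\to[0,e^L]$ satisfy $\mathbb E\varphi(Z)=1$. Let $O$ be the output of $V^{\otimes N}$ on $Z$, and let $h=\mathbb E[\varphi(Z)\mid O]$. Then*
$$\mathbb E\big[\varphi(Z)\,1\{h>e^{(\eta(V)+\varepsilon)L}\}\big]\le e^{-cL}.$$

The third is the low-degree approximation from Section 1.2.

**Lemma 3.** *Let $0<\varepsilon<1$, $d\in\mathbb N$ and $f:\mathcal X^N\to[0,1]$. Put $q(z)=\mathbb E[f(X)\mid Z=z]$, where $X$ is an agent's observation. Let $Y$ be the output of $(W^{+\varepsilon})^{\otimes N}$ on $Z$. There is a real function $g(y,z)$, of degree at most $d$ in $z$ for each $y$, such that for every $z$,*
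$$\mathbb E\big[(g(Y,z)-q(z))^2\mid Z=z\big]\le(1-\varepsilon)^{d+1}/\varepsilon.$$

## 4 General Games

The proofs of this section are in Appendix B.

### 4.1 The upper bound

Every correlated strategy can be imitated profile by profile.

**Theorem 4.** *For every $\varepsilon>0$ there is $n_0$ such that for all $n\ge n_0$, $m\ge2$ and $\mu\in\Delta([m]^n)$, some signal strategy satisfies $\sigma(a)\ge m^{-(1-\eta+\varepsilon)n}\mu(a)$ for every $a$.*

Intuitively, at most $m^{\eta n}$ profiles have mass above $m^{-\eta n}$, and Lemma 1 covers them. Uniform play covers the others.

### 4.2 The lower bound

The next theorem is the core of the paper. The family $\mathcal F$ in it does not depend on the signal length. Its members need not be signal strategies.

**Theorem 5.** *For all $\lambda\in(0,1]$ and $\varepsilon>0$ there is $n_0$ with the following property. For all $n\ge n_0$ and $m\ge2$ there is a finite family $\mathcal F\subseteq\Delta([m]^n)$ with*
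$$\ln|\mathcal F|\le m^{(\eta+\varepsilon)\lambda n},$$
*such that for every signal strategy $\sigma$ there is a random $\hat\sigma\in\mathcal F$ satisfying*
$$\Pr\big[\hat\sigma(a)\ge(1-\varepsilon)\sigma(a)\big]\ge1-\varepsilon\qquad\text{whenever }\sigma(a)\ge m^{-\lambda n}.$$

The *random target game of rate $\rho$* has $M=\lceil m^{\rho n}\rceil$ independent uniform targets $t^1,\dots,t^M\in[m]^n$, and payoff $u(a,\ell)=1\{a=t^\ell\}$. The team chooses its strategy knowing the targets. Playing a uniformly chosen target shows that $v_{\rm cor}(u)\ge1/M$.

**Theorem 6.** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. With probability tending to $1$ as $n\to\infty$, uniformly in $m\ge2$, the random target game of rate $\rho$ satisfies:*

1. *If $\rho>\eta$, then $m^{-n}\le v_P(u)\le(1+\varepsilon)m^{-n}$.*
2. *If $\rho\le\eta$, then $m^{-(\rho/\eta+\varepsilon)n}\le v_P(u)\le m^{-(\rho/\eta-\varepsilon)n}$.*

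Taking $\rho$ just above $\eta$ gives our main result.

**Theorem 7.** *For every $\varepsilon>0$ there is $n_0$ such that for all $n\ge n_0$ and $m\ge2$,*
$$m^{(1-\eta-\varepsilon)n}\le r_P(n,m)\le m^{(1-\eta+\varepsilon)n}.$$
*The lower bound holds already for payoffs in $\{0,1\}$.*

Without a signal, an adversary with $m$ strategies already forces the worst case [BCDG17]. With any informative signal, an exponential gap requires exponentially many adversary strategies.

**Corollary 1.** *Let $\eta>0$ and $\kappa>1/\eta$. There is $C$ such that every game with $n\ge2$ agents and $M$ adversary strategies has $r_P(u)\le n^CM^{\kappa-1}$. For fixed $0<\rho<\eta$, the worst-case PoU among games with $M\le\lceil m^{\rho n}\rceil$ is $m^{\rho(1/\eta-1)n+o(n)}$.*

## 5 Congestion Games

The proofs of this section are in Appendix C. Following [OR23], let $\beta(\sigma)$ be the largest probability, over edges $e$, that some agent uses $e$. Against strong interceptors this quantity determines the cost up to a constant factor.

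**Lemma 4.** *If $k\alpha\ge m_c|E|$, then for both cost functions $r_P(G,n,k,\alpha)$ is within a factor $2$ of $m_c\inf_\sigma\beta(\sigma)$, where the infimum is over signal strategies.*

For $\gamma>0$ define
$$\theta(\gamma)=\sup_{Q\ne P_X}\ \min_{R:\,R_X=Q}\ \frac{\max\{D(R_Z\|P_Z),\ D(R\|P)-\gamma D(Q\|P_X)\}}{D(Q\|P_X)}.\tag{2}$$
Here $Q\in\Delta(\mathcal X)$, and $R\in\Delta(\mathcal Z\times\mathcal X)$ has marginals $R_Z,R_X$. Since $D(R\|P)\ge D(Q\|P_X)$, we have $\theta(\gamma)\ge\max(0,1-\gamma)$.

**Theorem 8.** *Fix $\gamma>0$. Let $n=\lceil m_c^\gamma\rceil$ and $k\alpha\ge m_c|E|$. For both SUM and MAX,*
$$r_P(G,n,k,\alpha)=m_c^{1-\theta(\gamma)+o(1)}$$
*as $m_c\to\infty$, uniformly in $G$, $k$ and $\alpha$.*

To read (2), give each of $m_c$ disjoint paths its own block of the signal. An agent takes a path whose block has the atypical empirical distribution $Q$. For the path to be used, the hidden block must have some type $R_Z$, and one of the $n$ observations must have joint type $R$ with it. The two terms of the maximum are the exponents of these two requirements. The theorem says that no other strategy has a better exponent.

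**Corollary 2.** *In the setting of Theorem 8, let $\gamma\le1$. If $\gamma\le1-\eta^*$, the PoU is $n^{1+o(1)}$. If $\gamma>1-\eta^*$, it is $n^{1-c+o(1)}$ for some constant $c>0$.*

## A Proofs of General Lemmas

**Proof of Lemma 1.** By the definition of $\eta$, we can choose $Q$ and $\zeta>0$ such that $D_0=D(Q\|P_Z)$ and $D_1=D(QW\|P_X)$ satisfy $D_1>\zeta$ and $(D_0+\zeta)/(D_1-\zeta)\le\kappa$. Use $K$ blocks of the signal, each of length
$$\ell=\Big\lceil\frac{\ln K+C_1\ln n}{D_1-\zeta}\Big\rceil,$$
where $C_1\ge2$ is a large constant. An agent *marks* a block if its observation $x$ there satisfies $\prod_j(QW)(x_j)/P_X(x_j)\ge e^{\ell(D_1-\zeta)}$. It outputs the index of its first marked block, or $1$ if there is none.

By Markov's inequality, a given agent marks a given block with probability at most $1/(2nK)$. So with probability at least $1/2$, nobody marks a block other than $b$.

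Suppose the hidden symbols of block $b$ were drawn from $Q$. Consider the $n$ events that an agent fails to mark it, and the event $\prod_jQ(Z_j)/P_Z(Z_j)>e^{\ell(D_0+\zeta)}$. By Hoeffding's inequality, each has probability at most $e^{-c\ell}$ for a constant $c>0$. For large $C_1$, their union has probability at most $1/2$. Changing measure back to $P_Z$, all agents mark block $b$ with probability at least $\frac12e^{-\ell(D_0+\zeta)}$.

The blocks are independent, so $\sigma(b,\dots,b)\ge\frac14e^{-\ell(D_0+\zeta)}\ge n^{-C}K^{-\kappa}$. ∎

**Proof of Lemma 2.** Let $\nu$ be the law of $(Z,O)$. For $R\ll\nu$, write $D(R)$, $D(R_Z)$ and $D(R_O)$ for the divergences of $R$ and its marginals from $\nu$ and its marginals. Put $\eta'=\eta(V)+\varepsilon/2$. We first find $A\ge\eta'$, independent of $N$, such that
$$D(R_O)\le\eta'D(R_Z)+A\big(D(R)-D(R_Z)\big).\tag{3}$$

Let $N=1$. The chain rule, data processing and the Hellinger lower bound on relative entropy give
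$$D(R)-D(R_Z)\ge D(R_O\|R_ZV)\ge\big\|\sqrt{R_O}-\sqrt{R_ZV}\big\|_2^2.$$
The function $t\mapsto\psi(t^2)$ is $C^1$ on $[0,\infty)$. Its only zero is a double zero at $t=1$, where it is smooth. So $\chi(t)=\sqrt{\psi(t^2)}$ is Lipschitz on bounded intervals. Since $\sqrt{D(\mu\|\nu_O)}=\|\chi(\sqrt{\mu/\nu_O})\|_{L^2(\nu_O)}$, the triangle inequality yields
$$\sqrt{D(R_O)}\le\sqrt{\eta(V)D(R_Z)}+C\sqrt{D(R)-D(R_Z)}.$$
Squaring, and using $(x+y)^2\le(1+\varepsilon/2)x^2+(1+2/\varepsilon)y^2$, proves (3) for $N=1$.

For general $N$, rewrite (3) as $D(R_O)+(A-\eta')D(R_Z)\le AD(R)$. Apply the case $N=1$ to the law of $(Z_j,O_j)$ given $(Z_{<j},O_{<j})$ under $R$. Then average, and sum over $j$. The right side sums to $AD(R)$. By convexity, the left side can only decrease if its first term is conditioned on $O_{<j}$ alone and its second on $Z_{<j}$ alone. The chain rule now gives (3).

Let $S=\{h>e^{(\eta'+\varepsilon/2)L}\}$, an event determined by $O$. Markov's inequality gives $\nu(S)\le e^{-(\eta'+\varepsilon/2)L}$. Let $\nu'=\varphi\nu$. We may assume $\nu'(S)=e^{-s}>0$. Take $R=\nu'(\cdot\mid S)$. Then:

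- $D(R_O)\ge(\eta'+\varepsilon/2)L$, since $R$ is supported on $S$.
- $D(R_Z)\le L+s$, since $R\le e^{L+s}\nu$.
- $D(R)-D(R_Z)\le D(R\|\nu')=s$, since $O$ has the same law given $Z$ under $\nu$ and $\nu'$.

By (3), $\varepsilon L/2\le(\eta'+A)s$. So $c=\varepsilon/(4A)$ works. ∎

**Proof of Lemma 3.** For complex measures $\mu_1,\dots,\mu_N$ on $\mathcal X$, write $f[\mu_1,\dots,\mu_N]=\sum_xf(x)\prod_j\mu_j(x_j)$. This expression is multilinear.

Each $y_j$ contains an observed symbol $x_j$ and possibly a revealed input symbol. Let $\xi_j=W_{z'}$ if $y_j$ reveals the symbol $z'$. Otherwise let $\xi_j$ be the point mass at $x_j$. For any $y$ and $z$, define the polynomial
$$H(w)=f\big[(w\xi_j+(1-w)W_{z_j})_{j\le N}\big],\qquad w\in\mathbb C.$$
Then $H(0)=q(z)$.

*Expansion at $w=1$.* The coefficient of $(1-w)^i$ is
$$\sum_{|I|=i}f\big[(W_{z_j}-\xi_j)_{j\in I},(\xi_j)_{j\notin I}\big].$$
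For fixed $y$, it has degree at most $i$ in $z$.

*Expansion at $w=0$.* Condition on $Z=z$. Let $X$ be the observed part of $Y$, and let $S$ be the set of revealed coordinates, which is independent of $X$. Since $\xi_j=W_{z_j}$ for $j\in S$,
$$H(w)=\sum_{I\subseteq[N]}w^{|I|}\,1\{I\cap S=\emptyset\}\,f_I(X),$$
where $f=\sum_If_I$ is the orthogonal (Efron–Stein) decomposition under $\bigotimes_jW_{z_j}$. Put $r=\sqrt{1-\varepsilon}$. For $|w|=1/r$, orthogonality gives
$$\mathbb E|H(w)|^2=\sum_I(r|w|)^{2|I|}\,\mathbb Ef_I^2=\mathbb Ef^2\le1.\tag{4}$$

*Extrapolation.* Let $w(v)=\frac{r-v}{r(1-rv)}$. This map is analytic near the closed unit disc. It satisfies $w(0)=1$, $w(r)=0$, and $|w(v)|=1/r$ for $|v|=1$. Write $H(w(v))=\sum_{i\ge0}g_i(y,z)v^i$.

Since $w(0)=1$, each $g_i$ is a fixed real linear combination of the coefficients of $(1-w)^0,\dots,(1-w)^i$ in $H$. So $g_i$ has degree at most $i$ in $z$. By (4) and Parseval's identity, $\mathbb E\sum_ig_i(Y,z)^2\le1$.

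Take $g=\sum_{i\le d}g_ir^i$. Since $q(z)=H(0)=\sum_ig_ir^i$, the Cauchy–Schwarz inequality bounds the mean squared error by $\sum_{i>d}r^{2i}=(1-\varepsilon)^{d+1}/\varepsilon$. ∎

## B Omitted Proofs in Section 4

**Proof of Theorem 4.** If $\eta=0$, uniform play suffices. Otherwise let $\kappa=1/\eta+\varepsilon/2$ and $K=\lceil m^{\eta n}\rceil$. Assign $\lfloor K\mu(a)\rfloor$ elements of $[K]$ to each profile $a$, and assign the remaining elements arbitrarily.

The agents run Lemma 1 twice, on disjoint parts of the signal, with output sets $[2]$ and $[K]$. An agent whose first output is $1$ plays uniformly at random. An agent whose first output is $2$ plays its coordinate of the profile assigned to its second output.

If $K\mu(a)<1$, then
$$\sigma(a)\ge2^{-\kappa}n^{-C}m^{-n}\ge2^{-\kappa}n^{-C}m^{-(1-\eta)n}\mu(a).$$
If $K\mu(a)\ge1$, then
$$\sigma(a)\ge2^{-\kappa}n^{-2C}\,\frac{K\mu(a)}2\,K^{-\kappa}\ge4^{-\kappa}n^{-2C}m^{-(1-\eta+\varepsilon/2)n}\mu(a).$$
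Both bounds suffice for large $n$, because $m\ge2$. ∎

**Proof of Theorem 5.** We may assume that $1/\varepsilon\ge2$ is an integer, and it suffices to prove the size bound with $6\varepsilon$ in place of $\varepsilon$. Asymptotic notation refers to $n\to\infty$ and is uniform in $m$, $N$, $\sigma$ and $a$. Set
$$L=\lambda n\ln m,\qquad \delta=\frac1{mn^2},\qquad d=\Big\lceil\frac{6\ln(mn)}\varepsilon\Big\rceil,\qquad B=\frac d{\varepsilon^2},$$
$$K_0=\big\lceil e^{(\eta+4\varepsilon)L}\big\rceil,\qquad K=\Big\lceil\frac e\varepsilon\,e^{L/(\varepsilon B)}\Big\rceil.$$
Both $B$ and $\varepsilon B$ are integers. Since $\ln(mn)=o(L)$, we have $d,B=o(L)$.

*Step 1: The family.* Let $\Gamma=[K_0]\times[K]^B$, with points $p=(p_0,p_1,\dots,p_B)$. Let $\mathcal L$ be the space of real functions on $\Gamma$ that have degree at most $d$ in $(p_1,\dots,p_B)$ for each fixed $p_0$. Then
$$\dim\mathcal L\le K_0\,2^BK^d\le e^{(\eta+5\varepsilon)L+o(L)},\qquad|\Gamma|=e^{O(L)}.$$

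Round a real number $x$ to $\langle x\rangle=\delta\big(2+|\{s\in[1/\delta]:x\ge s\delta\}|\big)>0$. If $q\in[0,1]$ and $|x-q|\le\delta$, then
$$q\le\langle x\rangle\le q+3\delta.\tag{5}$$
Given functions $G_{i,b}\in\mathcal L$ for $i\in[n]$ and $b\in[m]$, define the probability distribution
$$\hat\sigma(a)=\frac1{|\Gamma|}\sum_{p\in\Gamma}\prod_{i=1}^n\frac{\langle G_{i,a_i}(p)\rangle}{\sum_b\langle G_{i,b}(p)\rangle}.\tag{6}$$
Let $\mathcal F$ be the set of all such distributions.

The rounding of a function in $\mathcal L$ is determined by its membership in $|\Gamma|/\delta$ fixed closed halfspaces of $\mathcal L$. In dimension $D$, any $T$ closed halfspaces give at most $(T+1)^D$ membership patterns. This follows from the Sauer–Shelah lemma, because $D+1$ halfspaces cannot give all $2^{D+1}$ patterns. Hence for large $n$,
$$\ln|\mathcal F|\le nm\,\dim\mathcal L\,\ln(|\Gamma|/\delta+1)\le e^{(\eta+6\varepsilon)L}.$$

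*Step 2: The random member.* Fix a signal strategy $\sigma$ of length $N$. Let $Y$ be the output of $(W^{+\varepsilon})^{\otimes N}$ on $Z$. Let $g_{i,b}(y,z)$ be the degree-$d$ approximation of $q_i(b\mid z)$ from Lemma 3. Let $\pi:[N]\to[B]$ be a uniformly random map, independent of $(Y,Z)$. It splits the coordinates into $B$ blocks.

Draw $\pi$, and draw independent copies $Y^1,\dots,Y^{K_0}$ of $Y$. For each copy and each block, draw $K$ independent samples of the restriction of $Z$ to that block, from its conditional law given that copy. For $p\in\Gamma$, let $Z^p$ be the string whose $l$-th block is the $p_l$-th sample attached to $Y^{p_0}$. The coordinates of $Z$ are independent given $Y$. So each triple $(\pi,Y^{p_0},Z^p)$ has the law of $(\pi,Y,Z)$.

Put $G_{i,b}(p)=g_{i,b}(Y^{p_0},Z^p)$. Any $d$ coordinates meet at most $d$ blocks, so $G_{i,b}\in\mathcal L$. Thus (6) defines a random $\hat\sigma\in\mathcal F$.

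*Step 3: Truncation.* Fix $a$ with $\sigma(a)\ge e^{-L}$, and let
$$\varphi(z)=\frac1{\sigma(a)}\prod_iq_i(a_i\mid z).$$
Then $0\le\varphi\le e^L$ and $\mathbb E\varphi(Z)=1$. For $J\subseteq[B]$, let $\mathcal G_J$ be the sigma-algebra generated by $\pi$, $Y$ and $(Z_j)_{\pi(j)\in J}$. Let $h_J=\mathbb E[\varphi(Z)\mid\mathcal G_J]$. Let $\Omega$ be the event that both of the following hold:

- (i) $|g_{i,b}(Y,Z)-q_i(b\mid Z)|\le\delta$ for all $i$ and $b$.
- (ii) $h_J\le e^{(\eta+3\varepsilon)L}$ for all $J$ with $|J|=\varepsilon B$.

By Lemma 3 and Markov's inequality, given any value of $Z$, condition (i) fails with probability at most $nm(1-\varepsilon)^{d+1}/(\varepsilon\delta^2)\le1/(\varepsilon n)$.

For (ii), fix $J$ of size $\varepsilon B$. Each coordinate lies in $\pi^{-1}(J)$ independently with probability $\varepsilon$. Given this set, the rest of $\pi$ is independent of $(Y,Z)$. So $h_J$ is the conditional expectation of $\varphi(Z)$ given the output of $V^{\otimes N}$, where $V=(W^{+\varepsilon})^{+\varepsilon}$. By (1), $\eta(V)\le\eta+2\varepsilon$.

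Let $\Phi(\pi,Y,Z)=\varphi(Z)1_\Omega$. Lemma 2 and a union bound over $J$ give
$$\mathbb E\Phi\ge1-\frac1{\varepsilon n}-2^Be^{-cL}=1-o(1).$$

*Step 4: The second moment.* Let $\Phi_p=\Phi(\pi,Y^{p_0},Z^p)$ and $U=|\Gamma|^{-1}\sum_p\Phi_p$. Then $\mathbb EU=1-o(1)$. By (5), at every grid point where (i) holds, the $i$-th factor in (6) is at least $q_i(a_i\mid Z^p)/(1+3/n^2)$. Therefore
$$\hat\sigma(a)\ge e^{-3/n}\sigma(a)\,U.\tag{7}$$

Now $\mathbb EU^2$ is the average of $\mathbb E[\Phi_p\Phi_{p'}]$ over pairs $p,p'\in\Gamma$. If $p_0\ne p'_0$, the two factors are independent given $\pi$. Each has conditional mean at most $1$, so $\mathbb E[\Phi_p\Phi_{p'}]\le1$.

Suppose $p_0=p'_0$, and let $J=\{l\in[B]:p_l=p'_l\}$. The two triples share $\pi$, $Y$ and the blocks in $J$, and their other blocks are conditionally independent. Hence
$$\mathbb E[\Phi_p\Phi_{p'}]=\mathbb E\big[\mathbb E[\Phi\mid\mathcal G_J]^2\big].$$

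If $|J|\le\varepsilon B$, choose $J'\supseteq J$ of size $\varepsilon B$. By Jensen's inequality and (ii), the right side is at most
$$\mathbb E\big[\mathbb E[\Phi\mid\mathcal G_{J'}]^2\big]=\mathbb E\big[\Phi\,\mathbb E[\Phi\mid\mathcal G_{J'}]\big]\le\mathbb E[\Phi h_{J'}]\le e^{(\eta+3\varepsilon)L}.$$

If $|J|>\varepsilon B$, it is at most $\mathbb E\Phi^2\le e^L$. Among pairs with $p_0=p_0'$, the fraction in this case is at most
$$\binom B{\varepsilon B}K^{-\varepsilon B}\le\Big(\frac e{\varepsilon K}\Big)^{\varepsilon B}\le e^{-L}.$$

Altogether,
$$\mathbb EU^2\le1+\frac{e^{(\eta+3\varepsilon)L}+1}{K_0}=1+o(1).$$
So $\mathbb E(U-1)^2=o(1)$. The theorem follows from (7) and Markov's inequality. ∎

**Proof of Theorem 6.** The lower bounds follow from uniform play in Item 1, and from Lemma 1 with $K=M$ in Item 2.

For the upper bounds, fix $\lambda\in(0,1]$ with $\eta\lambda<\rho$. We show that $v_P(u)\le(1+\varepsilon)m^{-\lambda n}$ with probability $1-o(1)$. Item 1 is the case $\lambda=1$. Item 2 follows by taking $\lambda$ close to $\rho/\eta$.

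Choose $\zeta\in(0,1)$ so small that
$$(\eta+\zeta)\lambda<\rho\qquad\text{and}\qquad\tau:=\frac1{(1-\zeta)(1+\varepsilon)}<1-\zeta.$$
Let $\mathcal F$ be given by Theorem 5 with parameters $\lambda$ and $\zeta$. It does not depend on the targets.

Suppose a signal strategy has $\sigma(t^\ell)\ge(1+\varepsilon)m^{-\lambda n}$ for every $\ell$. By Theorem 5 and averaging, some $\hat\sigma\in\mathcal F$ has $\hat\sigma(t^\ell)\ge m^{-n}/\tau$ for at least $(1-\zeta)M$ indices $\ell$.

For a fixed distribution $\hat\sigma$, at most a $\tau$ fraction of all profiles have mass at least $m^{-n}/\tau$. By Hoeffding's inequality and a union bound, the probability that such a $\hat\sigma\in\mathcal F$ exists is at most
$$\exp\big(m^{(\eta+\zeta)\lambda n}-2(1-\zeta-\tau)^2M\big)=o(1).\qquad∎$$

**Proof of Theorem 7.** Apply Theorem 4 to an optimal correlated strategy. Payoffs are nonnegative, so this gives the upper bound.

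The lower bound is trivial if $\eta+\varepsilon\ge1$. Otherwise take $\rho=\eta+\varepsilon/2$. By Theorem 6, for large $n$ some target game has $v_P(u)\le2m^{-n}$. It also has $v_{\rm cor}(u)\ge\frac12m^{-\rho n}$. So its PoU is at least $\frac14m^{(1-\rho)n}\ge m^{(1-\eta-\varepsilon)n}$. ∎

**Proof of Corollary 1.** A basic optimal solution of the linear program for $v_{\rm cor}$ is a strategy $\mu$ supported on at most $M$ profiles. Assign $\lceil M\mu(a)\rceil$ elements of $[2M]$ to each profile $a$. The agents run Lemma 1 with $K=2M$ and play as in the proof of Theorem 4, which gives $\sigma(a)\ge n^{-C}(2M)^{-\kappa}M\mu(a)$. After enlarging $C$, this proves the first claim.

Letting $\kappa$ decrease to $1/\eta$ gives the upper bound in the second claim. The lower bound follows from Item 2 of Theorem 6 and $v_{\rm cor}(u)\ge1/M$. ∎

## C Omitted Proofs in Section 5

In this appendix we write $m=m_c$ and $\theta=\theta(\gamma)$.

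**Proof of Lemma 4.** The interceptors can all pick the edge most likely to be used, so $F(\sigma)\ge k\alpha\beta(\sigma)$. Since $\mathrm{MAX}\le\mathrm{SUM}$, we also have $F(\sigma)\le|E|+k\alpha\beta(\sigma)$.

Every path meets a fixed minimum cut, so $\beta(\sigma)\ge1/m$. Hence $k\alpha\beta(\sigma)\le F(\sigma)\le2k\alpha\beta(\sigma)$. By Menger's theorem there are $m$ edge-disjoint paths. A correlated team attains $\beta=1/m$ by all taking the same uniformly chosen one. The lemma follows. ∎

**Proof of Theorem 8.** By Lemma 4, it suffices to show that $\inf_\sigma\beta(\sigma)=m^{-\theta+o(1)}$.

*Upper bound.* We use the standard facts on types [CK11]. There are polynomially many types of length $\ell$. Under $\nu^{\otimes\ell}$, a type $\mu$ has probability at most $e^{-\ell D(\mu\|\nu)}$, and this is tight up to a factor polynomial in $\ell$.

Fix $\varepsilon\in(0,1)$ and $Q\ne P_X$. Let $D_0=D(Q\|P_X)$, and let $\theta_Q$ be the inner minimum in (2). Put $\ell=\lfloor(1-\varepsilon)\ln m/D_0\rfloor$, and choose types $Q_\ell\to Q$.

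Give each of $m$ edge-disjoint paths its own signal block of length $\ell$. An agent marks a path if its observation on that block has type $Q_\ell$, which happens with probability $m^{-1+\varepsilon+o(1)}$. It takes its first marked path, or the first path if it marks none. The probability that some agent marks none is at most $n\exp(-m^{\varepsilon+o(1)})=m^{-\omega(1)}$.

Fix a path and a joint type $R$ with $R_X=Q_\ell$. The probability that some agent's observation has joint type $R$ with the hidden block is at most
$$\min\big\{e^{-\ell D(R_Z\|P_Z)},\,ne^{-\ell D(R\|P)}\big\}\le m^{\gamma\varepsilon+o(1)}\,e^{-\ell\max\{D(R_Z\|P_Z),\,D(R\|P)-\gamma D_0\}}.$$
By compactness and continuity on $\{R\ll P\}$, the maximum in the exponent is at least $\theta_QD_0-o(1)$, uniformly over these $R$. Summing over types gives
$$\beta(\sigma)\le m^{-(1-\varepsilon)\theta_Q+\gamma\varepsilon+o(1)}.$$
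Now take $\varepsilon$ small and $\theta_Q$ close to $\theta$.

*Lower bound.* Fix a signal strategy of length $N$. Some edge $e$ of a minimum cut is used by at least $n/m$ agents in expectation. Let
$$f(x)=\frac1n\sum_i\Pr[\text{agent }i\text{ uses }e\mid X^i=x],$$
scaled down if necessary so that $\mathbb Ef=1/m$. Let $q(z)=\mathbb E[f(X)\mid Z=z]$. The agents are independent given $Z$, so
$$\beta(\sigma)\ge\mathbb E\big[1-e^{-nq(Z)}\big]\ge\tfrac12\,\mathbb E\min(1,nq(Z)).\tag{8}$$

Let $Q=mf\cdot P_X^{\otimes N}$, a distribution on $\mathcal X^N$. We build a law $\mathcal R$ on $\mathcal Z^N\times\mathcal X^N$ one coordinate at a time. At step $j$, let $Q_j$ be the law of $X_j$ under $Q$ given $X_{<j}$. Let $R_j$ attain the minimum in (2) for $Q_j$, with $R_j=P$ if $Q_j=P_X$. Draw $(Z_j,X_j)\sim R_j$. Then $X\sim Q$, and
$$D(R_{j,Z}\|P_Z)\le\theta D(Q_j\|P_X),\qquad D(R_j\|P)\le(\theta+\gamma)D(Q_j\|P_X).\tag{9}$$

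Consider the three sums
$$S_X=\sum_j\ln\frac{Q_j(X_j)}{P_X(X_j)},\qquad S_Z=\sum_j\ln\frac{R_{j,Z}(Z_j)}{P_Z(Z_j)},\qquad S=\sum_j\ln\frac{R_j(Z_j,X_j)}{P(Z_j,X_j)}.$$
The first equals $\ln(mf(X))\le\ln m$. Under $\mathcal R$, the conditional means of the summands are the three divergences in (9). So each of the three sums of conditional means has expectation $O(\ln m)$.

On a bounded interval, $t\ln^2t\le C\psi(t)$. Hence each summand has conditional variance at most a constant times its conditional mean. Each sum therefore differs from its sum of conditional means by a martingale of variance $O(\ln m)$.

By Chebyshev's inequality and (9), there are $s=O(\sqrt{\ln m})$ and an event $\Omega$ with $\mathcal R(\Omega)\ge1/2$ on which
$$S_Z\le\theta S_X+s\le\theta\ln m+s,$$
$$S\le(\theta+\gamma)S_X+s\le(\theta+\gamma)\ln m+\ln f(X)+s.$$
The last step uses $\theta+\gamma\ge1$ and $f\le1$.

Let $H=\{z:nq(z)\ge1\}$. On the support of $\mathcal R$,
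$$\mathcal R(z,x)=e^{S_Z}P_Z^{\otimes N}(z)\prod_jR_j(x_j\mid z_j)=e^SP^{\otimes N}(z,x).$$
Each $R_j$ depends only on $x_{<j}$, so for fixed $z$ the product over $j$ sums to at most $1$ over $x$. The two expressions for $\mathcal R$ give, respectively,
$$\mathcal R(\Omega,\,Z\in H)\le m^\theta e^sP_Z^{\otimes N}(H),$$
$$\mathcal R(\Omega,\,Z\notin H)\le m^{\theta+\gamma}e^s\sum_{z\notin H}P_Z^{\otimes N}(z)\,q(z).$$
Adding these and using $m^\gamma\le n$, we get $\frac12\le m^\theta e^s\,\mathbb E\min(1,nq(Z))$, where $Z\sim P_Z^{\otimes N}$. By (8),
$$\beta(\sigma)\ge\tfrac14m^{-\theta}e^{-O(\sqrt{\ln m})}.\qquad∎$$

**Proof of Corollary 2.** The choice $R(z,x)=Q(x)P(z\mid x)$ has $D(R\|P)=D(Q\|P_X)$ and $D(R_Z\|P_Z)\le\eta^*D(Q\|P_X)$. So $1-\gamma\le\theta\le\max(\eta^*,1-\gamma)$. In particular, $\theta=1-\gamma$ when $\gamma\le1-\eta^*$.

Conversely, suppose $\theta=1-\gamma$. Then for every $Q\ne P_X$, the minimizer in (2) has $D(R\|P)\le D(Q\|P_X)$. By the chain rule, it must be the choice above. It also has $D(R_Z\|P_Z)\le(1-\gamma)D(Q\|P_X)$, so $\eta^*\le1-\gamma$.

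Thus $\gamma>1-\eta^*$ implies $\theta>1-\gamma$. Theorem 8 now gives both claims, with $c=(\theta+\gamma-1)/\gamma$. ∎
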